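# Learning Cost Functions for Optimal Transport from Samples: A Near-Optimal Finite-Sample Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal transport (OT) seeks a cost whose entropic plan is closest in relative entropy to a given plan. Ma, Sun, Ye, Zha and Zhou showed that this bi-level problem is equivalent to a convex one when the plan is known exactly. We prove a finite-sample form of their theorem. Given $n$ matched pairs, the empirical convex objective reproduces the population bi-level objective uniformly over a class of bounded costs, down to the scale $M(\chi\log n+H)/n$. Here $M$ is the size of the costs divided by the regularization weight, $\chi$ bounds the chi-square information of the plans, and $H$ is the metric entropy of the class. The marginals are arbitrary and unknown, the class may be infinite-dimensional, and the model may be misspecified. Earlier bounds for entropic data concern finite-dimensional classes and have constants exponential in $M$. We prove that our scale is minimax optimal up to logarithms, jointly in its parameters, when $\log n\lesssim M$.

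## 1 Introduction

**Optimal transport.** Let $\mu,\nu$ be probability measures on Polish spaces $X,Y$, and let $\Pi(\mu,\nu)$ be the set of their couplings. For a bounded measurable cost $c$ and $\varepsilon>0$, the entropic plan is
$$
\pi^c=\operatorname*{arg\,min}_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi,\mu\otimes\nu)\Big\}.
$$
Inverse OT starts from a plan $\hat\pi\in\Pi(\mu,\nu)$, a class $\mathcal C$ of costs and a penalty $R\ge0$. It solves
$$
\min_{c\in\mathcal C}\ J(c):=K(c)+\varepsilon^{-1}R(c),\qquad K(c):=\mathrm{KL}(\hat\pi,\pi^c).\tag{1}
$$
The main theorem of Ma et al. (2020) removes the lower-level problem from (1). Up to a constant, $\varepsilon K(c)$ is the minimum over two potentials $\alpha,\beta$ of a functional that is jointly convex in $(\alpha,\beta,c)$. They also show that its minimizing cost is unique modulo functions $\alpha(x)+\beta(y)$.

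**Motivation.** Usually one sees only independent pairs $(x_1,y_1),\dots,(x_n,y_n)$ drawn from $\hat\pi$. The program that can then be solved is
$$
\min_{\alpha,\beta\in\mathbb R^n,\ c\in\mathcal C}\ E_n(\alpha,\beta,c)+R(c),\tag{2}
$$
where
$$
E_n(\alpha,\beta,c):=\frac1n\sum_i\big(c(x_i,y_i)-\alpha_i-\beta_i\big)+\frac{\varepsilon}{n^2}\sum_{i,j}e^{(\alpha_i+\beta_j-c(x_i,y_j))/\varepsilon}.
$$
It is convex when $\mathcal C$ and $R$ are. The equivalence theorem does not say whether (2) solves (1), and there are two obstacles to showing that it does. First, (2) fits $2n$ free potentials to $n$ observations. Second, the curvature in the potentials can be exponentially small in $\|c\|_\infty/\varepsilon$, for instance when the plan consists of two weakly linked clusters.

**Approach.** We use the pairing of the sample in place of curvature. If little mass crosses between two clusters, few sampled pairs cross either, so directions of small curvature carry little noise. The chi-square information of the plan bounds the number of such directions. We turn these two facts into a lemma on balancing random measures and apply it on each side of the matching.

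**Novelty and contributions.** Put $\Delta=M(\chi\log n+H+t)/n$, with the parameters defined in Section 3.3.

- With probability $1-e^{-t}$, the objectives of (1) and (2), suitably normalized, differ by $O(\sqrt{\Delta K(c)}+\Delta)$ at every $c\in\mathcal C$ (Theorem 3). No identifiability, curvature or correct specification is assumed.
- For a correctly specified model, uniqueness modulo $\alpha(x)+\beta(y)$ becomes an error bound for the learned cost (Corollary 4).
- The terms $M\chi/n$ and $MH/n$ are both necessary up to logarithms (Theorem 5). Unknown marginals can cost $\chi/n$, up to logarithms, even if the cost has a single parameter.
- For smooth costs in fixed dimension, all bounds are polynomial in $1/\varepsilon$, including for nonparametric classes (Section 4.2).

**Organization.** Section 2 reviews earlier work. Section 3 proves the equivalence. Section 4 derives rates in the discrete and continuous cases, and Section 5 concludes. Appendix A proves the lower bound.

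## 2 Related Work

**Cost learning for OT.** The convex likelihood formulation goes back to the matching literature (Dupuy and Galichon, 2014). Program (2) is not new; see Carlier, Dupuy, Galichon and Sun (2023) and Andrade et al. (2024). Chiu et al. (2022) describe the costs compatible with a discrete plan. The equivalence of Ma et al. was extended to Bregman regularizers by Bao, Li and Yang (2025), and to several observed plans by Bao, Li and Sun (2026). These equivalences are deterministic statements about the observed plans.

**Inverse OT from samples.** The closest result is that of Andrade et al. (2024, Theorem 5 and Proposition 6). For a finite-dimensional linear model with true parameter $A$, they bound the squared sampling error by a multiple of $\exp(C\|A\|_1/\varepsilon)/n$. Andrade et al. (2025) treat unbalanced transport and leave infinite-dimensional classes for future work. Dong et al. (2026) work on finite spaces with known marginals. Their constants depend on the smallest entry of the plan, and under misspecification they obtain consistency. Peyré et al. (2026) recover bilinear costs from unregularized data, which is a different observation model.

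These papers measure error in the parameters, where an exponential constant cannot be avoided in general. Indeed, in a $2\times2$ table with uniform marginals, zero diagonal cost and off-diagonal cost $a$, about $e^{a/\varepsilon}$ samples are needed to see one off-diagonal pair. We show that the objective (1) has no such barrier.

**Statistics of forward OT.** Rigollet and Stromme (2022), Stromme (2023) and Leung et al. (2026) study a known cost and two independent samples. The idea of measuring a plan by the $L^2$ norm of its density appears in Stromme (2023).

**Techniques.** We use localization (Bartlett et al., 2005), and the devices of mixing a model with the truth and comparing the variance of a log-likelihood ratio with its mean (van de Geer, 2000). Paying for a marginal error by the size of the cost is familiar from Altschuler et al. (2017). The lower bound uses two fuzzy hypotheses (Tsybakov, 2009), with priors supported on perfect squares as in Špalek (2008). Proposition 6 adapts the use of Minty's parametrization by Carlier, Pegon and Tamanini (2023).

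## 3 Proposed Framework

### 3.1 Preliminaries on Entropy Regularized OT

Throughout, $n\ge2$ and $t\ge1$. The letter $C$ denotes a universal constant that may change between occurrences. We write $uf$ or $u(f)$ for $\int f\,du$.

For bounded $c$ there are bounded potentials $\alpha^c,\beta^c$ such that
$$
p_c(x,y):=\frac{d\pi^c}{d(\mu\otimes\nu)}=e^{(\alpha^c(x)+\beta^c(y)-c(x,y))/\varepsilon},
$$
with $\int p_c(x,\cdot)\,d\nu=\int p_c(\cdot,y)\,d\mu=1$ for all $x,y$. Conversely, a coupling of this form equals $\pi^c$ (Nutz, 2022). Comparing $p_c(x,y)p_c(x',y')$ with $p_c(x,y')p_c(x',y)$ and integrating in $(x',y')$ gives
$$
|\log p_c|\le4\|c\|_\infty/\varepsilon.\tag{3}
$$

We use four standard inequalities.

- *Gibbs.* For probability measures $\gamma,w$, we have $\gamma f\le \mathrm{KL}(\gamma,w)+\log w(e^f)$.
- *Bernstein.* A sum of independent variables bounded by $a$, with total variance at most $v$, is within $C(\sqrt{vt}+at)$ of its mean with probability at least $1-e^{-t}$. If the variables are nonnegative, the sum is then at most twice its mean plus $Cat$.
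- *Talagrand* (Klein and Rio, 2005). Let $\xi_i(\cdot)$ be independent centered processes on a countable set, with $|\xi_i|\le a$ and $\sup_f\sum_i\operatorname{Var}\xi_i(f)\le v$. Then $Z=\sup_f\sum_i\xi_i(f)$ is at most $2\mathbb EZ+C(\sqrt{vt}+at)$ with probability at least $1-e^{-t}$.
- *Contraction* (Ledoux and Talagrand, 1991). For independent random signs $\sigma_i$ and bounded $T\subset\mathbb R^n$, we have $\mathbb E\sup_{a\in T}\sum_i\sigma_i\varphi(a_i)\le \operatorname{Lip}(\varphi)\,\mathbb E\sup_{a\in T}\sum_i\sigma_ia_i$.

Let $\psi(z)=e^z-1-z$. The ratio $\psi(z)/z^2$ is increasing, and
$$
\psi(z)\ge \frac{z^2}{2+|z|}\quad(z\in\mathbb R),\qquad \psi(z)\le z^2\quad(z\le1).\tag{4}
$$

**Lemma 1.** *Let $u\ll w$ be probability measures with $\ell:=\log(du/dw)\le a$, where $a\ge1$. Then:*

1. *$\log u(e^{\theta\ell})\le(\theta+3a\theta^2)\,\mathrm{KL}(u,w)$ for $|\theta|\le1/a$;*
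2. *$\mathrm{KL}(\gamma,w)\le2a\,\mathrm{KL}(\gamma,u)+4\,\mathrm{KL}(u,w)$ for every probability measure $\gamma$.*

**Proof.** Where $\ell<0$ we have $\theta\ell\le-\ell$, so $\psi(\theta\ell)\le\theta^2\psi(-\ell)$. Where $0\le\ell\le a$, (4) gives $\psi(\theta\ell)\le\theta^2\ell^2\le3a\theta^2\psi(-\ell)$. Since $u(\psi(-\ell))\le\mathrm{KL}(u,w)$, part 1 follows. For part 2, write $\mathrm{KL}(\gamma,w)=\mathrm{KL}(\gamma,u)+\gamma\ell$, apply the Gibbs inequality to $\ell/a$ with reference measure $u$, and use part 1. ∎

### 3.2 Balancing Random Measures

The next lemma shows that one bounded tilt, at a small entropy cost, brings a sum of random measures close to a random target.

Let $\lambda$ be a measure of mass $n$ on a Polish space. We identify measures with their $\lambda$-densities and take norms in $L^1(\lambda)$ and $L^2(\lambda)$. Let $(m_i,u_i,v_i)$, $i\le n$, be independent random triples of measures with densities in $L^2(\lambda)$. Assume that $m_i$ and $u_i$ are probability measures, that $0\le v_i\le u_i$, and that $\sum_i\mathbb Em_i=\lambda$. Put $B=\{f:\|f\|_\infty\le1\}$ and
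$$
G(f)=\sum_i\big(m_if-\log u_i(e^f)\big),\qquad V(f)=\sum_i\mathbb E\operatorname{Var}_{u_i}(f).
$$

**Lemma 2.** *Suppose that $b\ge0$ and $\tau,\kappa\ge1$ satisfy*

- (a) $\|\sum_i\mathbb Eu_i-\lambda\|_1\le b$ *and* $\sum_i\mathbb E\|u_i-v_i\|_1\le b$;
- (b) $\sum_i\mathbb E\big(\|v_i\|_2^2+\|m_i-\mathbb Em_i\|_2^2\big)\le\tau$;
- (c) $\sum_i\mathbb E(m_if-u_if)^2\le\kappa(V(f)+b)$ *for all* $f\in B$.

*Then, with probability at least $1-e^{-t}$,*
$$
\max_BG\le C\big(b+\kappa(\tau\log n+t)\big).
$$
*Moreover, if $f$ is a maximizer and $\gamma_i=e^fu_i/u_i(e^f)$, then*
$$
\max_BG=\sum_i\mathrm{KL}(\gamma_i,u_i)+\Big\|\sum_i(m_i-\gamma_i)\Big\|_1.\tag{5}
$$

**Proof.** The function $G$ is concave and continuous on the bounded closed convex set $B\subset L^2(\lambda)$, so a maximizer $f$ exists. First-order optimality says that $f$ maximizes the linear form $\sum_i(m_i-\gamma_i)$ over $B$. Together with $\mathrm{KL}(\gamma_i,u_i)=\gamma_if-\log u_i(e^f)$, this gives (5).

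Let $s=C_0(b+\kappa(\tau\log n+t))$, with $C_0$ to be chosen large, and let $B_s=\{f\in B:V(f)\le s\}$.

*Mean and variance.* For $f\in B$ and a probability measure $u$,
$$
\log u(e^f)-uf=\int_0^1(1-\theta)\operatorname{Var}_{u_\theta}(f)\,d\theta,\qquad u_\theta\propto e^{\theta f}u.
$$
Since $e^{-2}u\le u_\theta\le e^2u$, this lies between $\operatorname{Var}_u(f)/15$ and $4\operatorname{Var}_u(f)$. By (a),
$$
\mathbb EG(f)\le b-V(f)/15.\tag{6}
$$
The summands of $G(f)$ lie in $[-2,2]$. By (c) and $\operatorname{Var}_u(f)\le1$, their second moments add up to at most $2\kappa(V(f)+b)+32V(f)$. On $B_s$ this is at most $C\kappa s$.

*Covering.* Define a positive operator $A$ on $L^2(\lambda)$ by $\langle f,Af\rangle=\sum_i\mathbb E(v_if)^2$. Its trace is at most $\tau$. Hence its spectral projection $P$ onto eigenvalues above $1/2$ has rank at most $2\tau$. For $f\in B$ we have $\|A^{1/2}Pf\|_2\le\sqrt n$. Covering this ball by unit balls splits $B_s$ into at most $(3\sqrt n)^{2\tau}$ pieces.

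Let $h$ be the difference of two elements of one piece. Then $|h|\le2$, $V(h)\le4s$ and $\|A^{1/2}Ph\|_2\le2$. Using both parts of (a),
$$
\begin{aligned}
\|h\|_2^2&\le V(h)+\sum_i\mathbb E(u_ih)^2+4b\\
&\le4s+\langle h,Ah\rangle+12b\ \le\ 4s+4+\tfrac12\|h\|_2^2+12b.
\end{aligned}
$$
So every piece has diameter at most $\sqrt{40s}$.

*Fluctuations.* Fix a piece and an element $f_0$ of it. The suprema below are over this piece, and by continuity they can be taken over a countable subset. By (b),
$$
\mathbb E\sup_f\sum_i(m_i-\mathbb Em_i)(f-f_0)\le\sqrt{40s\tau}.
$$
The logarithm is $e$-Lipschitz on $[1/e,e]$. Symmetrization and contraction therefore bound the expected supremum of the centered logarithmic part of $G$ by
$$
2e\,\mathbb E\sup_f\sum_i\sigma_iu_i(e^f-e^{f_0})\le2e^2\big(\sqrt{40s\tau}+b\big).
$$
For this inequality we wrote $u_i=v_i+(u_i-v_i)$ and used $\|e^f-e^{f_0}\|_2\le e\sqrt{40s}$ and $\|e^f-e^{f_0}\|_\infty\le e$.

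Apply Talagrand's inequality on each piece with $t'=t+2\tau\log(3\sqrt n)$. By a union bound, with probability at least $1-e^{-t}$,
$$
b+\sup_{B_s}(G-\mathbb EG)\le C\big(b+\sqrt{s\tau}+\sqrt{\kappa st'}+t'\big)\le s/30,
$$
provided $C_0$ is large enough. On this event, (6) gives $G\le s/30-V/15$ on $B_s$.

Finally, suppose $f\in B$ and $V(f)>s$, and put $\theta=\sqrt{s/V(f)}$. Then $V(\theta f)=s$. Concavity and $G(0)=0$ give $\theta G(f)\le G(\theta f)<0$. Hence $\max_BG\le s$. ∎

### 3.3 Inverse OT and Its Sample Formulation

Let $\hat\pi$ have density $\hat p$ with respect to $\mu\otimes\nu$, chosen so that $\int\hat p(x,\cdot)\,d\nu=1$ for all $x$. We assume that $M,\chi\ge1$ satisfy, for every $c\in\mathcal C$,
$$
\|c\|_\infty\le\frac{\varepsilon M}4,\qquad \hat p\le e^M,\qquad \int\hat p^2\,d(\mu\otimes\nu)\le\chi,\qquad\int p_c^2\,d(\mu\otimes\nu)\le\chi.\tag{7}
$$
Each integral is one plus the chi-square information of a plan. By (3), the choice $\chi=e^M$ is always allowed, and the conditions on $\hat p$ follow from the others if $\hat\pi=\pi^{c^*}$ with $c^*\in\mathcal C$. Section 4 gives much smaller values of $\chi$.

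Let $H$ be the logarithm of the smallest size of a subset of $\mathcal C$ that is $(\varepsilon/n)$-dense in the supremum norm. If $\mathcal C$ lies in an affine space of dimension $D$, a volume argument gives $H\le D\log(1+nM)$. Define
$$
K_n(c)=\frac1\varepsilon\min_{\alpha,\beta}E_n(\alpha,\beta,c)-1+\frac1n\sum_i\log\hat p(x_i,y_i).
$$
The last two terms do not depend on $c$, so (2) minimizes $K_n+\varepsilon^{-1}R$.

**Theorem 3.** *Assume (7), and let $\Delta=M(\chi\log n+H+t)/n$. With probability at least $1-e^{-t}$,*
$$
|K_n(c)-K(c)|\le C\big(\sqrt{\Delta K(c)}+\Delta\big)\qquad\text{for all }c\in\mathcal C.\tag{8}
$$
*On this event, for every penalty $R\ge0$, the cost $c_n$ of any solution of (2) satisfies*
$$
J(c_n)\le J_*+C\big(\sqrt{\Delta J_*}+\Delta\big),\qquad J_*:=\inf_{\mathcal C}J.\tag{9}
$$

**Proof.** Fix $c\in\mathcal C$ and $\eta\in(0,1/2]$. Write $p=p_c$, $K=K(c)$ and $S=\chi\log n+t$. We first show that, with probability at least $1-Ce^{-t}$,
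$$
n|K_n(c)-K|\le C(\eta nK+MS/\eta).\tag{10}
$$
Each probabilistic estimate below fails with probability at most $2e^{-t}$, and only a bounded number of them are used. Integrals over $Y$ are with respect to $\nu$. Put
$$
p_k=p(x_k,\cdot),\quad\hat p_k=\hat p(x_k,\cdot),\quad r=\frac1n\sum_kp_k,\quad\hat r=\frac1n\sum_k\hat p_k,\quad w_k=\frac{p_k}{nr}.
$$
The first four are probability densities on $Y$, and $w(y)$ is a probability vector for each $y$. Given $\mathbf x=(x_1,\dots,x_n)$, the $y_i$ are independent with densities $\hat p_i$. Hence
$$
\sum_i\mathbb E[F(y_i)\mid\mathbf x]=n\int F\hat r.\tag{11}
$$

*Step 1: decomposition.* Minimize $E_n$ over $\beta$, and substitute $\alpha_k=\alpha^c(x_k)+\varepsilon f_k$. This gives $nK_n(c)=T_1+T_2-T_3$, where
$$
T_1=\sum_i\log\frac{\hat p}{p}(x_i,y_i),\qquad T_2=\sum_i\log r(y_i),
$$
$$
T_3=\max_{f\in\mathbb R^n}\sum_i\Big(f_i-\log\sum_kw_k(y_i)e^{f_k}\Big)\ \ge0.
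$$
The maximum is attained because potentials exist for the empirical marginals. At a maximizer,
$$
e^{-f_k}=\sum_i\frac{w_k(y_i)}{\sum_lw_l(y_i)e^{f_l}}.
$$
By (3), $w_k/w_l\le e^{2M}$. After adding a constant to $f$, we may therefore assume $\|f\|_\infty\le M$.

Lemma 1 with $a=2M$ and $\theta=\pm\eta/M$, followed by Chernoff's bound, gives
$$
|T_1-nK|\le6\eta nK+Mt/\eta.\tag{12}
$$

*Step 2: the term $T_2$.* Let $h=\min\{(r-1)^2,|r-1|\}$, and define $\hat h$ from $\hat r$ in the same way. Apply Lemma 2 with $\lambda=n\nu$, $m_i=p_i\nu$ and $u_i=v_i=\nu$. Its hypotheses hold with $b=0$, $\tau=2\chi$ and, by Jensen's inequality, $\kappa=1$.

Let $f$ be half the truncation of $r-1$ to $[-1,1]$. By (4),
$$
G(f)\ge n\int\big(f(r-1)-f^2\big)\ge\frac n4\int h.
$$
The same argument applies to $\hat r$. Thus
$$
n\int(h+\hat h)\le CS.\tag{13}
$$

Put $\omega=\min\{|r-1|,1\}$. Since $e^{-M}\le r\le e^M$, the following hold pointwise:
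$$
|\log r|\le2M\omega,\qquad |\log r-r+1|\le4Mh,\qquad|\hat r-1|\,\omega\le h+\hat h,\qquad \hat r\omega^2\le2h+\hat h.
$$
By (11), the conditional mean of $T_2$ is $n\int(\hat r-1)\log r+n\int(\log r-r+1)$, which has modulus at most $CMS$. The conditional variance is at most $n\int\hat r\log^2r\le CM^2S$. Bernstein's inequality gives
$$
|T_2|\le CMS.\tag{14}
$$

*Step 3: balancing on $Y$.* Let $q_k=(1-\eta)p_k+\eta\hat p_k$. By convexity, $\mathbb E\int q_k^2\le\chi$. Apply Lemma 2 with $\lambda=n\nu$, $m_i=\hat p_i\nu$ and $u_i=v_i=q_i\nu$. Since $m_i\le u_i/\eta$, we have $(m_if-u_if)^2\le\operatorname{Var}_{u_i}(f)/\eta$. So we may take $b=0$, $\tau=2\chi$ and $\kappa=1/\eta$.

We obtain probability densities $\tilde q_k$, depending only on $\mathbf x$, with $e^{-2}q_k\le\tilde q_k\le e^2q_k$. With $\tilde r=\frac1n\sum_k\tilde q_k$, they satisfy
$$
\sum_k\mathrm{KL}(\tilde q_k,q_k)+n\int|\tilde r-\hat r|\le b_1:=CS/\eta.\tag{15}
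$$

The variables $\mathrm{KL}(\hat p_k,p_k)$ are independent, lie in $[0,2M]$ and have mean $K$. By Bernstein's inequality their sum is at most $2nK+CMt$. Convexity gives $\mathrm{KL}(q_k,p_k)\le\eta\,\mathrm{KL}(\hat p_k,p_k)$, and $q_k\le e^{2M}p_k$. Part 2 of Lemma 1 now yields
$$
\sum_k\mathrm{KL}(\tilde q_k,p_k)\le C(\eta nK+MS/\eta).\tag{16}
$$

Let $I=\{k:\int q_k^2>n\chi/t\}$. Markov's inequality gives $\mathbb E|I|\le t$. Two more applications of Bernstein's inequality give
$$
|I|\le Ct,\qquad\sum_{k\notin I}\int q_k^2\le Cn\chi.\tag{17}
$$

*Step 4: balancing on the indices.* Fix $\mathbf x$ for which (13) and (15)–(17) hold. Define the probability vector $\tilde w(y)$ by $\tilde w_k=\tilde q_k/(n\tilde r)$. Let $Y_0$ be the set where both $r$ and $\hat r$ lie in $[1/2,2]$. On $Y_0$ we have $\tilde w_k\le2e^4q_k/n$. Off $Y_0$ we have $\hat r\le9(h+\hat h)$.

We apply Lemma 2 conditionally on $\mathbf x$. Take counting measure on $\{1,\dots,n\}$ for $\lambda$, the point mass at $i$ for $m_i$, and
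$$
u_i=\tilde w(y_i),\qquad v_i(k)=\tilde w_k(y_i)\,\mathbf 1\{y_i\in Y_0,\ k\notin I\}.
$$
The hypotheses are checked using (11).

(a) Since $n\int\tilde w_k\tilde r=1$, (15) gives $\|\sum_i\mathbb Eu_i-\lambda\|_1\le b_1$. By (13) and (17),
$$
\sum_i\mathbb E\|u_i-v_i\|_1\le n\int_{Y\setminus Y_0}\hat r+4e^4|I|\le CS.
$$

(b) The $m_i$ are deterministic, and $\sum_i\mathbb E\|v_i\|_2^2\le\frac Cn\sum_{k\notin I}\int q_k^2\le C\chi$.

(c) Since $\hat p_k\le e^2\tilde q_k/\eta$, every $f\in B$ satisfies
$$
\sum_k\int\hat p_k\,(f_k-\tilde wf)^2\le\frac{e^2}\eta\,n\int\operatorname{Var}_{\tilde w}(f)\,\tilde r\le\frac{e^2}\eta\big(V(f)+b_1\big).
$$

Thus the lemma applies with $b=b_1+CS$, $\tau=C\chi$ and $\kappa=e^2/\eta$. It produces probability vectors $\gamma_i$ with
$$
\sum_i\mathrm{KL}(\gamma_i,\tilde w(y_i))+\Big\|\mathbf 1-\sum_i\gamma_i\Big\|_1\le CS/\eta.\tag{18}
$$

*Step 5: the term $T_3$.* We have $e^{-2}/2\le\tilde q_k/p_k\le e^{2M+2}$, and so $\tilde w_k/w_k\le e^{7M}$. Hence $F(y):=\mathrm{KL}(\tilde w(y),w(y))$ lies in $[0,7M]$. Apply the Gibbs inequality at the maximizer from Step 1, and then use Lemma 1 and (18):
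$$
T_3\le M\Big\|\mathbf 1-\sum_i\gamma_i\Big\|_1+\sum_i\mathrm{KL}(\gamma_i,w(y_i))\le \frac{CMS}\eta+4\sum_iF(y_i).
$$
By Bernstein's inequality, (11) and (15),
$$
\sum_iF(y_i)\le2n\int F\hat r+CMt\le2n\int F\tilde r+\frac{CMS}\eta.
$$
The chain rule for relative entropy reads
$$
n\,\mathrm{KL}(\tilde r,r)+n\int F\tilde r=\sum_k\mathrm{KL}(\tilde q_k,p_k).
$$
Therefore (16) gives $T_3\le C(\eta nK+MS/\eta)$. Together with (12) and (14), this proves (10).

*Step 6: uniformity.* Choose $\eta=\min\{1/2,\sqrt{MS/(nK)}\}$, which is deterministic. Replace $t$ by $t+H+\log C$ and take a union bound over the net that defines $H$. This gives (8) on the net.

Up to constants, each of $\varepsilon K(c)$ and $\varepsilon K_n(c)$ is the integral of $c$ against a fixed coupling minus the entropic OT value of its marginals. Both are therefore 2-Lipschitz in the supremum norm. Moving to the nearest net point changes $K$ and $K_n$ by at most $2/n\le2\Delta$, so (8) holds on $\mathcal C$.

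Finally, (8), the optimality of $c_n$ and $K\le J$ give
$$
J(c_n)-C\sqrt{\Delta J(c_n)}\le J_*+C\sqrt{\Delta J_*}+C\Delta.
$$
Hence $\sqrt{J(c_n)}\le\sqrt{J_*}+C\sqrt\Delta$, which is (9). ∎

The theorem also makes the uniqueness result of Ma et al. quantitative.

**Corollary 4.** *Assume (7), $R=0$, and $\hat\pi=\pi^{c^*}$ with $c^*\in\mathcal C$. With probability at least $1-e^{-t}$,*
$$
K(c_n)\le C\Delta,\qquad\inf_{\alpha,\beta}\int\big(c_n-c^*-\alpha(x)-\beta(y)\big)^2d\hat\pi\le C\varepsilon^2M\Delta.
$$
*On the same event, let $\pi'$ and $\pi_n'$ be the plans of $c^*$ and $c_n$ for any new pair of marginals. If $\pi'\le a\hat\pi$, then $\mathrm{KL}(\pi',\pi_n')\le Ca\Delta$.*

**Proof.** The first bound is (9) with $J_*=0$. Let $z=\log(p_c/p_{c^*})$, and let $g(x,y)=g_1(x)+g_2(y)$ be bounded. The two plans have the same marginals, so
$$
\pi^{c^*}(\psi(z+g))=\mathrm{KL}(\pi^{c^*},\pi^c)+\pi^c(\psi(g)).
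$$
It follows that
$$
\mathrm{KL}(\pi^{c^*},\pi^c)=\min_{\alpha,\beta}\int\psi\Big(\frac{\alpha(x)+\beta(y)+c^*-c}\varepsilon\Big)d\pi^{c^*},\tag{19}
$$
where the minimum over bounded $\alpha,\beta$ is attained when the argument of $\psi$ is $z$. The second bound follows from (4) and $|z|\le2M$. The last claim follows by applying (19) to both pairs of marginals. ∎

## 4 Learning Rates

In this section $R=0$.

### 4.1 Discrete Case

Suppose $|X|\le N$. Every coupling has density at most $1/\mu(\{x\})$, so (7) holds with $\chi=N$, whatever the size of $Y$. For a correctly specified compact class of dimension $D$, integrating Corollary 4 over $t$ gives
$$
\mathbb E\,\mathrm{KL}(\pi^{c^*},\pi^{c_n})\le \frac{CM(N+D)\log(1+nM)}n.\tag{20}
$$
For example, a $d_1\times d_2$ affinity matrix has $D\le d_1d_2$. No lower bound on the entries of the plan is needed, and most cells of the observed table may be empty.

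The next theorem shows that (20) is optimal up to logarithms for $n\le e^{M/C}$. This is the range in which a bound of order $e^{CM}/n$ gives no information.

**Theorem 5.** *There is a universal constant $C$ such that the following hold whenever $\varepsilon>0$, $1\le D\le n$, $C\le N\le n$ and $M\ge C\log n$.*

1. *There are finite sets $X,Y$ with $|X|\le N$, and a convex class $\mathcal C$ of dimension at most $D$ with $\|c\|_\infty\le\varepsilon M/4$, such that every $\mathcal C$-valued estimator $\tilde c$ based on $n$ pairs satisfies*
$$
\sup_{c^*\in\mathcal C,\ \mu,\ \nu}\mathbb E\,\mathrm{KL}(\pi^{c^*},\pi^{\tilde c})\ge\frac M{Cn}\Big(D+\frac N{\log^6N}\Big).
$$
2. *If the estimator may return any real matrix, the same statement holds without the factor $M$.*

The proof is in Appendix A. The term in $N$ already occurs for $D=1$.

### 4.2 Continuous Case

Smoothness in one variable makes $\chi$ polynomial in $1/\varepsilon$ for all marginals.

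**Proposition 6.** *Let $X=[0,1]^d$ and $\Lambda\ge\varepsilon$. Suppose that $c$ is bounded and $\|c-\bar c\|_\infty\le\varepsilon$. Suppose also that, for every $y$, the gradient of $\bar c(\cdot,y)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Then $\int p_c^2\,d(\mu\otimes\nu)\le C_d(\Lambda/\varepsilon)^{d/2}$.*

**Proof.** Let $\rho(x,\cdot)$ be the probability density with respect to $\nu$ that is proportional to $e^{(\beta^c-\bar c(x,\cdot))/\varepsilon}$. Then $p_c\le e^2\rho$. Since $\int p_c\,d\mu=1$,
$$
\int p_c^2\,d(\mu\otimes\nu)\le e^2\int\max_x\rho(x,y)\,d\nu(y).
$$
Let $x_y$ maximize $\rho(\cdot,y)$, and put $z_y=2\Lambda x_y-\nabla_x\bar c(x_y,y)$. The maximality of $x_{y'}$ and Taylor's formula give
$$
\begin{aligned}
\varepsilon\log\frac{\rho(x_y,y)}{\rho(x_{y'},y)}
&\le\bar c(x_{y'},y)-\bar c(x_y,y)+\bar c(x_y,y')-\bar c(x_{y'},y')\\
&\le\langle z_y-z_{y'},x_y-x_{y'}\rangle-\Lambda|x_y-x_{y'}|^2\ \le\ \frac{|z_y-z_{y'}|^2}{4\Lambda}.
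\end{aligned}
$$
The points $z_y$ lie in a ball of radius $C_d\Lambda$. A maximal $2\sqrt{\Lambda\varepsilon}$-separated subset $\{z_{y_j}\}$ therefore has at most $C_d(\Lambda/\varepsilon)^{d/2}$ elements. For every $y$ we get $\max_x\rho(x,y)\le e\sum_j\rho(x_{y_j},y)$. Integrating over $y$ completes the proof. ∎

**Example 1 (Parametric costs).** Let $\mathcal C$ have dimension $D$ and contain the true cost. Suppose that its members and their first two $x$-derivatives are bounded by 1, and that $\varepsilon\le1$. Then
$$
\mathbb EK(c_n)\le C_d\,\frac{(\varepsilon^{-d/2}+D)\log(n/\varepsilon)}{\varepsilon n}.
$$
Theorem 3 does not use convexity of $\mathcal C$. It therefore also applies to global minimizers over neural network costs, with their entropy $H$ in place of $D\log(n/\varepsilon)$.

**Example 2 (Hölder costs).** Let $X=Y=[0,1]^d$ and $\varepsilon\le1$. Let $\hat\pi=\pi^{c^*}$, with $c^*$ in the unit Hölder ball of order $s\ge2$. Constants in this example depend on $s$ and $d$.

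Take for $\mathcal C$ the piecewise polynomials of degree less than $s$ on $m^{2d}$ equal cubes that lie within $\varepsilon$ of this ball in the supremum norm. This class is convex, with $M=8/\varepsilon$ and $\chi\lesssim\varepsilon^{-d/2}$. If $m^{-s}/\varepsilon$ is small enough, it contains the piecewise Taylor approximation of $c^*$. Then (19) and (4) give $J_*\lesssim m^{-2s}/\varepsilon^2$.

Choose $m=\lceil(n/(\varepsilon\log n))^{1/(2s+2d)}\rceil$. By (9), with probability at least $1-1/n$,
$$
K(c_n)\lesssim\frac1{\varepsilon^2}\Big(\frac{\varepsilon\log n}n\Big)^{s/(s+d)}+\frac{\log n}{\varepsilon^{1+d/2}\,n},
$$
whenever the first term is below a small constant. The exponent $s/(s+d)$ is the classical one for the squared error of an $s$-smooth function of $2d$ variables. The convex program attains it without any regularity of the marginals.

## 5 Conclusion

The equivalence between bi-level inverse OT and its convex formulation survives sampling, uniformly over the cost class. The scale of the error is linear in $\|c\|_\infty/\varepsilon$, in the chi-square information and in the entropy of the class, and it is minimax optimal up to logarithms when $\log n\lesssim M$.

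The costs must be bounded, and the logarithms have not been optimized. For fixed $\varepsilon$ and $n\to\infty$, the earlier parametric bounds avoid the factor $\log n$. Theorem 5 is a worst-case statement, and it does not show that the powers of $\varepsilon$ in Section 4.2 are optimal for smooth costs.

## Appendix A. Lower Bounds for Discrete Inverse OT

We prove Theorem 5. By scaling, take $\varepsilon=1$. It suffices to obtain the two terms separately.

For costs $c^*,\tilde c$ we have $\mathrm{KL}(\pi^{c^*},\pi^{\tilde c})=\sum\pi^{c^*}\psi(z)$, where $z=\log(\pi^{\tilde c}/\pi^{c^*})$. Regard the cells of positive mass as edges between rows and columns. Potentials cancel in the alternating sum along a cycle. So if the alternating sum of $\tilde c-c^*$ along a cycle of $j$ cells has modulus at least $a$, then (4) and the Cauchy–Schwarz inequality give
$$
\sum_{\text{cycle}}\psi(z)\ge\frac{a^2}{2j+a}.\tag{21}
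$$

### A.1 The Term in $D$

Let $X=\{0,1,2\}$, $Y=\{0,\dots,D\}$, $L=M/4$ and $\delta=1/(8n)$. For $\theta\in[0,1]^D$ and $j\ge1$, put $c_\theta(1,j)=L\theta_j$ and $c_\theta(2,j)=L(1-\theta_j)$. All other entries vanish. Let $\mathcal C=\{c_\theta\}$.

Draw $\theta$ uniformly from $\{0,1\}^D$. Give the cell $(x,j)$ mass $\delta e^{-c_\theta(x,j)}$ for $j\ge1$, and divide the remaining mass equally among the cells of column 0. This is the plan of $c_\theta$ for its own marginals. Each cell of column 0 has mass at least $5/24\ge D\delta$, and this mass does not depend on $\theta$.

Column $j\ge1$ is absent from the sample with probability at least $1/2$. On that event the sample is independent of $\theta_j$. Hence any estimate of $\theta_j$ errs by at least $1/2$ with probability at least $1/4$.

When it does, apply (21) with $a=L/2$ to the cycle on columns $0,j$ and rows $0,1+\theta_j$. Assign a mass $\delta$ of each cell of column 0 to each $j$. Every error then contributes at least $\delta L/C$ to the loss, and the risk is at least $MD/(Cn)$.

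For part 2, take $L=1$, and read an estimate of $\theta_j$ from the alternating sum of $\tilde c$ on columns $0,j$ and rows $0,1$. All cells now have mass at least $\delta/e$, and the same argument gives $D/(Cn)$.

### A.2 The Term in $N$

**Costs.** Put
$$
k=\lceil\log_2(8N)\rceil,\qquad Q=\Big\lfloor\frac{N-1}{2k^2}\Big\rfloor,\qquad L=\frac M{12},\qquad\delta=\frac1{12kn}.
$$
For $C$ large, the hypotheses give $Q\ge\max\{32\sqrt k,N/(4k^2)\}$, $L\ge k$ and $e^L\ge\max\{N^2,1/\delta\}$.

Take $2Q$ disjoint cycles, each through $k^2$ rows and $k^2$ columns. Add one spare cell, in a row and a column of its own. Half of the cycles have type 0 and half have type 1, and each has one marked cell.

For $\theta\in[0,1]$, let $c_\theta$ equal $L\theta$ on the marked cells of type 0 and $L(1-\theta)$ on those of type 1. Let it vanish on the other cycle cells and on the spare cell, and let it equal $3L$ elsewhere. Let $\mathcal C=\{c_\theta\}$.

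**Plans.** Let $\theta\in\{0,1\}$. Delete a set of columns from each cycle, requiring this set to be nonempty when the type differs from $\theta$. Let $\bar\pi$ put mass $\delta$ on every surviving cycle cell, and the remaining mass $\delta_0\ge1/2$ on the spare cell.

We claim that there are $\alpha,\beta$ with values in $[-L,L]$ such that $\delta e^{\alpha+\beta-c_\theta}=\bar\pi$ on the support of $\bar\pi$. On the spare row and column, take $\frac12\log(\delta_0/\delta)$. If a surviving marked cell has cost $L$, then its cycle has lost a column, so removing this cell disconnects its row from its column. On the component of that row, take $\alpha=L$ and $\beta=-L$. Take zero everywhere else. This proves the claim.

On the surviving columns, the other entries of $\delta e^{\alpha+\beta-c_\theta}$ have total mass at most $N^2\delta e^{-L}\le\delta$. Normalize this matrix, giving the deleted columns mass zero. The result $\pi$ is the plan of $c_\theta$ for its own marginals. It satisfies $\pi\ge\bar\pi/2$ and
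$$
\mathrm{TV}(\pi^{\otimes n},\bar\pi^{\otimes n})\le n\delta\le1/16.\tag{22}
$$

**Priors.** Let $Z+k$ be binomial with parameters $(2k,1/2)$. Independently for each cycle, delete a uniformly random set of $Z^2$ columns. Condition $Z$ to be even if the type equals $\theta$, and odd otherwise. Both parities have probability $1/2$.

Given $Z$, the probability of a prescribed deletion pattern on fewer than $k$ specified columns is a polynomial in $Z$ of degree less than $2k$. Every such polynomial $P$ satisfies $\mathbb E[(-1)^ZP(Z)]=0$, since this is a finite difference of order $2k$. The pattern therefore has the same law for both parities.

To sample from $\bar\pi$, one may sample from the version without deletions and replace each draw in a deleted column by the spare cell. Before this replacement, some cycle receives $k$ or more draws with probability at most
$$
N(2ek\delta n)^k\le N2^{-k}\le1/8.
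$$
Otherwise, given these draws, the final sample has the same law under both priors. With (22), the laws of the data under $\theta=0$ and $\theta=1$ are within $1/4$ in total variation.

**Part 1.** Write $\tilde c=c_{\tilde\theta}$. For one of the two values of $\theta$, we have $|\tilde\theta-\theta|\ge1/2$ with probability at least $3/8$.

A cycle of type $\theta$ is intact with probability $2\binom{2k}k4^{-k}\ge k^{-1/2}$. By Chebyshev's inequality, at least $Q/(2\sqrt k)$ cycles are intact with probability at least $7/8$. Both events hold with probability at least $1/4$. When they do, (21) bounds the loss from below by
$$
\frac Q{2\sqrt k}\cdot\frac\delta2\cdot\frac{(L/2)^2}{4k^2+L/2}\ \ge\ \frac{MN}{Cnk^{9/2}}.
$$

**Part 2.** Now give every marked cell the cost $\theta$. Attach an independent uniform bit $\zeta$ to each cycle, and give its marked cell mass $\delta e^{-\zeta}$ in $\bar\pi$. Condition $Z$ to be even if $\zeta=\theta$, and odd otherwise. The potentials are built as before, with $\theta-\zeta$ in place of $L$ on the cycles.

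Fix a cycle and condition on its being intact. This event has probability at least $1/(2\sqrt k)$, the same for both values of $\theta$. Given the bits of the other cycles, the comparison of the priors applies to them unchanged. The fixed cycle differs between the two hypotheses only in the mass of its marked cell. So the conditional laws of the data are within $1/4+n\delta\le1/3$ in total variation.

The alternating sum of $\tilde c$ on this cycle, with the marked cell counted positively, therefore misses $\theta$ by at least $1/2$ with conditional probability at least $1/3$, on average over $\theta$. By (21), such a miss contributes at least $\delta/(Ck^2)$ to the loss. Summing over the cycles gives a risk of at least $N/(Cnk^{11/2})$. ∎
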